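# The oracle cost of the Local Vapnik–Chervonenkis entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Local VC-Entropy of Oneto, Anguita and Ridella is the logarithm of the number of error patterns with at most $k$ mistakes that a class realizes on $n$ examples. It was proposed partly as a cheaper alternative to the Local Rademacher Complexity. We study how large this saving can be when the class is accessed only through weighted empirical risk minimization (ERM), in the worst case over classes and samples.

Exhaustive testing takes $B=\sum_{i\le k}\binom ni$ ERM calls. For every $k\le n/2$, we give a randomized algorithm that estimates the entropy within any fixed additive error with $n^{O(1)}B^{1/4}$ calls. Classes of VC-Dimension at most $k+1$ show that the exponent $1/4$ is optimal when $k\to\infty$ and $k=o(n)$. In that regime we also find the exact exponent of the trade-off between accuracy and cost, for both complexities. For fixed $k$, the entropy costs $\Theta(n^{\lfloor (k+1)^2/4\rfloor/k})$ calls, whereas estimating the Local Rademacher Complexity within $c/n$, for fixed $0<c<1$, costs $\Theta(n^k)$. For $k$ proportional to $n$ we prove an exponential lower bound, which does not match the upper bound.

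*Keywords:* Local Vapnik–Chervonenkis entropy; Local Rademacher Complexity; Oracle lower bounds; Approximate counting

## 1. Introduction

A data-dependent complexity measure is useful only if it can be evaluated, and often the only available access to a hypothesis class is its training algorithm. For the global Rademacher Complexity this is enough, since each draw of the random signs requires one ERM call on relabeled data (Bartlett, Boucheron, & Lugosi, 2002). Localization adds a constraint on the training error, which an ERM routine does not enforce. Weighted ERM gives Lagrangian upper bounds on local Rademacher averages (Bartlett, Bousquet, & Mendelson, 2005), but a Lagrangian relaxation need not recover the constrained value.

Oneto, Anguita, and Ridella (2016) introduced the Local VC-Entropy and derived a generalization bound from it. Extending the framework of Anguita, Ghio, Oneto, and Ridella (2014), they bounded each local complexity in terms of the other, and proposed the entropy as a way around the cost of the Local Rademacher Complexity. We ask how far this computational advantage can be pushed, and whether it can be transferred to the Local Rademacher Complexity itself.

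The closest earlier results come from approximate counting. Balancing enumeration against uniform sampling, as in Thurley (2012), reduces the exhaustive cost $B$ to $n^{O(1)}B^{1/2}$. Barvinok and Samorodnitsky (2007) estimate the size of a set family by optimizing random weights over it. Their oracle ranges over the family being counted, whereas an ERM routine also ranges over the classifiers that localization discards. Weighted ERM calls have also been counted for prediction tasks (e.g., Wu, 2026), which pose a different question.

Dell, Lapinskas, and Meeks (2022) showed that, for fixed $k$, estimating the number of edges of a $k$-uniform hypergraph takes $n^{\lfloor k^2/4\rfloor/k}$ independence queries, up to logarithmic factors. An exponent close to $k/4$ therefore already appears in their work. Neither of their bounds transfers to our problem. Their lower bound does not cover linear optimization queries, and their algorithm needs an oracle that sees only sets of one size. Indeed, our lower bound exceeds their upper bound by a factor of at least $n^{1/2-o(1)}$.

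We prove the following tight bounds on the worst-case number of randomized ERM calls. In the last column, $k\to\infty$, $k=o(n)$, and the permitted error is a fixed fraction $\gamma\in(0,1/2)$ of the a priori range of the measure.

| Measure | Range | Fixed $k$ | Growing $k$ |
|---|---|---|---|
| Local VC-Entropy | $[0,\ln B]$ | $\Theta(n^{\lfloor (k+1)^2/4\rfloor/k})$, any fixed error | $B^{(1/2-\gamma)^2+o(1)}$ |
| Local Rademacher Complexity | $[0,2k/n]$ | $\Theta(n^k)$, error $c/n$ with fixed $0<c<1$ | $B^{1-2\gamma+o(1)}$ |

The advantage of the entropy is thus real. For growing $k=o(n)$ it amounts to taking a fourth root of the cost, and no more. Our upper bound $n^{O(1)}B^{1/4}$ holds for all $k\le n/2$.

Section 2 sets up the model and states the results. Section 3 constructs the hard classes, and Section 4 gives the matching algorithm. Section 5 treats the Local Rademacher Complexity, and Section 6 discusses what remains open.

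## 2. Local complexities and the ERM oracle

Let $\mathcal F$ be a class of $\{\pm1\}$-valued functions and let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a sample. The *error pattern* of $f\in\mathcal F$ is the set $\{i: f(X_i)\ne Y_i\}\subseteq[n]$. Let $\mathcal V$ be the family of all error patterns. Every nonempty family of subsets of $[n]$ arises from some class on $n$ distinct points.

For a radius $r=k/n$, with $1\le k\le n/2$, put
$$\mathcal V_k=\{x\in\mathcal V:|x|\le k\},\qquad B=\sum_{i=0}^k\binom ni .$$
We assume $\mathcal V_k\neq\emptyset$. For a vector $c$ and a set $x$, write $c(x)=\sum_{i\in x}c_i$. The two quantities to be estimated are
$$H=\ln|\mathcal V_k|\in[0,\ln B],\qquad R=\mathbb E_\sigma\max_{x\in\mathcal V_k}\sigma(x)\in[0,k], \tag{1}$$
where the $\sigma_i$ are independent uniform signs. The first is the empirical Local VC-Entropy. The empirical Local Rademacher Complexity is $\mathbb E_\sigma\sup_f\frac1n\sum_i\sigma_if(X_i)$, with $f$ ranging over the functions of training error at most $r$. It equals $2R/n$, because $f(X_i)=Y_i(1-2\cdot\mathbf 1\{i\in x\})$.

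An *ERM call* submits a cost vector $c\in\mathbb R^n$ and receives a pattern $x\in\mathcal V$ that minimizes $c(x)$. This is training with weights $|c_i|$, after flipping the labels for which $c_i<0$. Ties are broken by minimizing $\sum_{i\in x}2^{-i}$. Our algorithms work under any tie-breaking rule.

The algorithms use only one kind of call. Given disjoint sets $P,P'\subseteq[n]$, assign cost $-(n+1)$ on $P$, cost $n+1$ on $P'$, and cost $1$ elsewhere. If some pattern contains $P$ and avoids $P'$, the answer is a smallest such pattern. We call this a *forcing call*. In particular, $B$ calls determine $\mathcal V_k$.

Let $Q_H(\Delta)$ be the least $Q$ for which some adaptive randomized procedure, making at most $Q$ calls, estimates $H$ within $\pm\Delta$ with probability at least $2/3$ for every $\mathcal V$. Define $Q_R(\Delta)$ in the same way for $R$, and put
$$e_k=\frac1k\left\lfloor\frac{(k+1)^2}{4}\right\rfloor=\max_{j\in\{0,\dots,k-1\}}\frac{(j+1)(k-j)}k . \tag{2}$$
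All asymptotic statements are for $n\to\infty$.

**Theorem 2.1.**

(a) For all $1\le k\le n/2$ and $0<\Delta\le1$, we have $Q_H(\Delta)\le (n/\Delta)^{O(1)}B^{1/4}$, with an absolute constant in the exponent.

(b) For fixed $k\ge1$ and fixed $\Delta>0$, we have $Q_H(\Delta)=\Theta(n^{e_k})$.

(c) Let $k\to\infty$ and $k=o(n)$. For fixed $\Delta>0$ and fixed $\gamma\in(0,1/2)$,
$$Q_H(\Delta)=B^{1/4+o(1)},\qquad Q_H(\gamma\ln B)=B^{(1/2-\gamma)^2+o(1)} .$$

(d) Let $k/n\to r_0\in(0,1/2]$ and fix $\Delta>0$. Then $Q_H(\Delta)\ge B^{\beta(r_0)-o(1)}$, where $\beta(r_0)>0$ and $\beta(r_0)\to1/4$ as $r_0\to0$.

**Theorem 2.2.**

(a) For fixed $k\ge1$ and fixed $\Delta\in(0,1/2)$, we have $Q_R(\Delta)=\Theta(n^k)$.

(b) Let $k\to\infty$ and $k=o(n)$. For fixed $\gamma\in(0,1/2)$, we have $Q_R(\gamma k)=B^{1-2\gamma+o(1)}$.

We repeatedly use the fact that $\ln B=(1+o(1))k\ln(n/k)$ when $k=o(n)$.

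## 3. A class that hides its local patterns

The construction places the patterns to be counted between two complete layers. The outer layer lies beyond the radius. It contributes nothing to either complexity, but it competes in every ERM call.

Take integers $0\le j<k\le m\le n$ and $1\le s\le j+1$, with $k+s\le n$. For $A\subseteq[n]$ of size $m$, define
$$\mathcal V^0=\{x:|x|\le j\}\cup\{x:|x|=k+s\},\qquad \mathcal V^A=\mathcal V^0\cup\{x\subseteq A:|x|=k\}. \tag{3}$$
Both classes have VC-Dimension at most $k+s$. We take $s=1$ everywhere except in Proposition 3.2.

**Lemma 3.1.** Let $A$ be uniformly random. Run a procedure making at most $Q$ calls on $\mathcal V^0$ and on $\mathcal V^A$, with the same coins. The two runs differ with probability at most
$$Q\binom{j+1}{s-1}\left(\frac mn\right)^{j+2-s}.$$

*Proof.* Fix the coins. The cost vectors submitted in the run on $\mathcal V^0$ do not depend on $A$. If the runs differ, then for one of these vectors $c$ the answer on $\mathcal V^A$ is a $k$-set $y\subseteq A$.

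The tie-breaking rule amounts to adding $\varepsilon2^{-i}$ to $c_i$, for a small $\varepsilon>0$ depending only on $c$. We may therefore assume that all subset sums of $c$ are distinct.

Let $P=\{i:c_i<0\}$, which is the cheapest of all subsets of $[n]$. If $|P|\le j$, then $P\in\mathcal V^0$ would be the answer. Hence $|P|\ge j+1$. If $|P\setminus y|\ge s$, adding $s$ points of $P\setminus y$ to $y$ would give a cheaper member of $\mathcal V^0$. Hence $|P\setminus y|\le s-1$.

So $A$ contains at least $j+2-s$ of the first $j+1$ points of $P$. A given set of $t$ points lies in $A$ with probability at most $(m/n)^t$. A union bound over these sets and over the calls completes the proof. ∎

Take $s=1$, and suppose that the quantity to be estimated differs by more than $2\Delta$ between $\mathcal V^0$ and $\mathcal V^A$. Both runs of a valid procedure succeed with probability at least $1/3$, and in that case they differ. Consequently,
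$$Q\ge\tfrac13\,(n/m)^{j+1}. \tag{4}$$

*Proof of the lower bounds in Theorem 2.1.* Choose
$$m=\left\lceil k\,e^{1+2\Delta/k}(n/k)^{j/k}\right\rceil . \tag{5}$$
Then
$$|\mathcal V^0_k|\le (n/k)^j(1+k/n)^n\le e^k(n/k)^j,\qquad \binom mk\ge (m/k)^k\ge e^{2\Delta}e^k(n/k)^j .$$
The two entropies therefore differ by more than $2\Delta$, and Eq. (4) gives
$$Q_H(\Delta)\ge\frac13\left(\frac{(n/k)^{1-j/k}}{2e^{1+2\Delta/k}}\right)^{j+1}. \tag{6}$$
This holds whenever the expression in parentheses is at least $1$, which guarantees $m\le n$.

For fixed $\Delta$, take $j=\lfloor k/2\rfloor$. Then Eq. (6) is $\Omega(n^{e_k})$ in case (b) and $B^{1/4-o(1)}$ in case (c).

For $\Delta=\gamma\ln B$ we have $e^{2\Delta/k}=(n/k)^{2\gamma+o(1)}$. Taking $j=\lfloor(1/2-\gamma)k\rfloor$ gives $B^{(1/2-\gamma)^2-o(1)}$.

For (d) with small $r_0$, take $j=\lfloor k/2\rfloor$ again. Since $\ln B\le k\ln(en/k)$, Eq. (6) allows
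$$\beta(r_0)=\frac{\ln(1/r_0)-2\ln(2e)}{4\ln(e/r_0)},$$
which tends to $1/4$.

For any other $r_0\le1/2$, take instead $m=\lceil3k/2\rceil$ and $j=\lfloor\alpha n\rfloor$. Choose $\alpha\in(0,r_0)$ so small that its binary entropy, in nats, is below $r_0\ln(3/2)$. Then $\binom mk\ge(3/2)^k$ exceeds $|\mathcal V_k^0|$ by an exponential factor, and Eq. (4) gives $Q_H(\Delta)\ge\frac13(4/3-o(1))^{\alpha n}$. As $B\le2^n$, this yields a positive $\beta(r_0)$. ∎

These bounds concern a worst-case sample. A version survives when the class is fixed first and the sample is i.i.d. In the following setting the sample contains repeated points, and exhaustive testing takes $\binom d\kappa^{1+o(1)}$ calls.

**Proposition 3.2.** Draw $n$ examples uniformly from $[d]\times\{+1\}$. Suppose that $\kappa\to\infty$, $\kappa=o(d)$ and $n/(d\ln d)\to\infty$, and fix $\Delta>0$. Consider a procedure that estimates the Local VC-Entropy at radius $\kappa/d$ within $\pm\Delta$, for every class on $[d]$ containing the constant $+1$. If it succeeds with probability $2/3$ over the sample and its coins, it needs $\binom d\kappa^{1/4-o(1)}$ calls.

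*Proof.* By the Chernoff bound there is $\varepsilon=o(1)$ such that, with probability $1-o(1)$, every point has empirical frequency between $(1-\varepsilon)/d$ and $(1+\varepsilon)/d$.

Use Eqs. (3) and (5) with $(d,k')$ in place of $(n,k)$, where
$$k'=\lfloor\kappa/(1+\varepsilon)\rfloor,\qquad k'+s=\lfloor\kappa/(1-\varepsilon)\rfloor+1,\qquad j=\lfloor k'/2\rfloor .$$
These classes do not depend on the sample. On a sample with the above frequencies, the outer layer is outside the radius and all other patterns are inside. The entropies thus differ by more than $2\Delta$.

Each call induces a cost vector on $[d]$, so Lemma 3.1 applies for each such sample. Averaging over the sample gives
$$Q\,2^{j+1}(m/d)^{j+2-s}\ge\tfrac13-o(1).$$
The claim follows from $s=o(\kappa)$ and $m/d=(\kappa/d)^{1/2+o(1)}$. ∎

## 4. Computing the Local VC-Entropy

The algorithm explores a randomly pruned search tree and weights its findings by inverse probabilities, in the tradition of Knuth (1975). Such estimates fail when many patterns lie below a node that is rarely visited. We will show that almost every pattern can be read, starting from one of its errors, without passing through such a node.

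Put $r=k/n$ and $L=-k\ln r-(n-k)\ln(1-r)$. We use the standard estimates
$$B\le e^L\le (n+1)B,\qquad e^L\le(en/k)^k. \tag{7}$$
Let $\mathcal U=\mathcal V_k\setminus\{\emptyset\}$ and $N=|\mathcal U|$. With $n+1$ forcing calls we can decide whether $\emptyset\in\mathcal V$ and whether $N=0$. It remains to estimate $N$ when $N\ge1$.

### 4.1. The search tree

Arrange $[n]$ on a cycle. A *node* is a sequence $u=(i_1,\dots,i_\ell)$ of $\ell\le k$ distinct points, met in this order during one turn of the cycle starting at $i_1$. We write $|u|=\ell$ for its length. Its *arc* runs from $i_1$ to $i_\ell$, both included. The root is the empty sequence, with an empty arc. We write $v\preceq u$ if $v$ is a prefix of $u$.

A pattern *agrees* with $u$ if its intersection with the arc is $\{i_1,\dots,i_\ell\}$. Let $D(u)$ be the number of patterns in $\mathcal U$ that agree with $u$. The node is *live* if $D(u)>0$, and *complete* if $\{i_1,\dots,i_\ell\}\in\mathcal U$. One forcing call decides both properties, and all prefixes of a live node are live.

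A pattern $x\in\mathcal U$ has exactly $|x|$ complete nodes, one for each starting point. It agrees with at most $k$ nodes of any given length, so
$$\sum_{|u|=\ell}D(u)\le kN. \tag{8}$$

If $u$ has length $\ell$ and its arc has $t$ points, set
$$\lambda(u)=r^{\ell}(1-r)^{t-\ell}.$$
For a child $v$ of $u$ we have $\lambda(v)/\lambda(u)\le r$. Over the children of the root these ratios sum to $k$. Over the children of any other node they sum to at most $\sum_{g\ge1}r(1-r)^{g-1}=1$.

The next lemma combines a pointwise form of the chain-rule argument for Shearer's inequality (Chung, Graham, Frankl, & Shearer, 1986) with the cycle lemma (Spitzer, 1956).

**Lemma 4.1.** Let $0<\eta<1$, $K=k^4/\eta$ and $\theta\in[0,1]$, and suppose that $N\le e^{\theta L}$. All but at most $\eta N$ patterns in $\mathcal U$ have a complete node $u$ such that
$$D(v)\le Ke^{\theta L}\lambda(v)^\theta\qquad\text{for all }v\preceq u. \tag{9}$$

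*Proof.* Let $\mathcal U_m$ be the family of patterns of size $m$ in $\mathcal U$, and let $N_m=|\mathcal U_m|$. Write $x\in\mathcal U_m$ as $x_1<\dots<x_m$. Let $q_a(x)$ be the conditional probability of $x_a$ given $x_1,\dots,x_{a-1}$, under the uniform law on $\mathcal U_m$. Put $z_a=-\ln q_a(x)$, so that $\sum_a z_a=\ln N_m$.

Fix a cyclic interval $I$ of indices in $[m]$, specified by its start and its length. Let $x_I$ be the node that lists the corresponding entries of $x$. For any node $v$,
$$\sum_{x\in\mathcal U_m:\ x_I=v}\ \prod_{a\notin I}q_a(x)\le1 .$$
To see this, generate entries in the order $1,\dots,m$. Insert the prescribed value when $a\in I$, and sample from the conditional law otherwise, stopping if the prefix becomes impossible. Each product is the probability of producing $x$, and these events are disjoint.

The product equals $e^{z(I)}/N_m$. Hence Eq. (8) gives
$$\sum_{x\in\mathcal U_m}D(x_I)\,\frac{e^{z(I)}}{N_m}\le kN .$$
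At most $kN/K$ terms of this sum exceed $K$, and there are at most $k^3$ choices of $(m,I)$. So all but $\eta N$ patterns satisfy
$$D(x_I)\le KN_me^{-z(I)}\qquad\text{for every cyclic interval }I. \tag{10}$$

Fix such a pattern. Let $g_a\ge1$ be the cyclic distance to $x_a$ from the preceding point of $x$, so that $\sum_ag_a=n$. Put $b_a=-\ln\big(r(1-r)^{g_a-1}\big)$. Since $m\le k$ and $r\le1/2$,
$$0<b([m])=-\ln\big(r^m(1-r)^{n-m}\big)\le L .$$
Also $\lambda(x_I)\ge e^{-b(I)}$, because the two sides differ only by the factor for the gap before the first point of $x_I$.

The numbers $z_a-b_a\ln N_m/b([m])$ sum to zero. Start just after an index where their partial sum is smallest. All cyclic partial sums from this start are nonnegative, so every interval $I$ with this start satisfies $z(I)\ge b(I)\ln N_m/L$. By Eq. (10), $b(I)\le L$ and $N_m\le e^{\theta L}$,
$$D(x_I)\le KN_m^{\,1-b(I)/L}\le Ke^{\theta L}e^{-\theta b(I)}\le Ke^{\theta L}\lambda(x_I)^\theta .$$
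These nodes are the nonempty prefixes of a complete node of $x$. At the root, Eq. (9) follows from $N\le e^{\theta L}$. ∎

### 4.2. Random pruning

Fix $\theta\in[0,1]$, and keep each edge from a node $u$ to a child $v$ independently with probability $(\lambda(v)/\lambda(u))^\theta$. A *search* starts at the root and follows the kept edges out of live nodes. It makes one call at every node it reaches other than the root. A node whose parent is live is reached with probability $\lambda(\cdot)^\theta$.

Give each complete node the weight $\omega(u)=1/(|u|\lambda(u)^\theta)$, and let $W$ be the total weight of the complete nodes reached. Then $\mathbb EW=N$.

A *replay* of a pattern $x\in\mathcal U$ chooses one of its complete nodes uniformly at random. It then runs a fresh search in which all edges on the path to that node are kept. This is a search conditioned on reaching the node.

**Lemma 4.2.** The expected number of calls is at most $C(\theta)$ for a search and at most $k+kC(\theta)$ for a replay, where
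$$C(\theta)=\min\Big\{k^2nN^{1-\theta},\ \sum_{\ell=0}^{k-1}n\min(n^\ell,kN)\,r^{(\ell+1)\theta}\Big\}. \tag{11}$$

*Proof.* Fix a node $u$, and consider the nodes $v$ that lie $\ell+1$ levels below it and have a live parent. By Eq. (8) there are at most $n\min(n^\ell,kN)$ of them. Their ratios $\lambda(v)/\lambda(u)$ are each at most $r^{\ell+1}$, and sum to at most $k$.

A search started at $u$ reaches $\sum_v(\lambda(v)/\lambda(u))^\theta$ of these nodes on average. Bounding each term separately and summing over $\ell$ gives the second expression in Eq. (11). Alternatively, Hölder's inequality bounds each level by $k^\theta(nkN)^{1-\theta}\le knN^{1-\theta}$, which gives the first.

In a replay, the forced path costs at most $k$ calls. Every other node reached branches off from one of at most $k$ nodes on this path, and the above bound applies below each of them. ∎

The variable $W$ may have a heavy tail. We truncate it, and remove the resulting bias by the waiting-time device of Karp, Luby, and Madras (1989). Put
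$$M=2(k+1)Ke^{\theta L},\qquad J=\lceil2k\ln(1/\eta)\rceil .$$
A *trial* consists of three steps.

1. Run a search. If $W>M$, return $Z=0$.
2. Select at most one of the complete nodes reached, taking $u$ with probability $\omega(u)/M$. If none is selected, return $Z=0$.
3. Replay the selected pattern until a replay has $W\le M$, or until $J$ replays have been made. Return $Z=M\tau$, where $\tau$ is the number of replays made.

Let $\rho(x)$ be the probability that a replay of $x$ has $W\le M$.

**Lemma 4.3.** Suppose that $N\le e^{\theta L}$. Then $\rho(x)\ge1/(2k)$ for all but at most $\eta N$ patterns. Moreover,
$$\mathbb E\big[W\mathbf 1\{W\le M\}\big]=\sum_{x\in\mathcal U}\rho(x),\qquad(1-2\eta)N\le\mathbb EZ\le N,\qquad \mathbb EZ^2\le MJN .$$

*Proof.* Let $u$ satisfy Eq. (9), and condition on reaching it. If $v$ is the longest common prefix of $u$ and a complete node $u'$, then $u'$ is reached with probability $(\lambda(u')/\lambda(v))^\theta$. The sum of $1/|u'|$ over complete nodes $u'\succeq v$ is at most $D(v)$. Therefore
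$$\mathbb E[W\mid u\text{ is reached}]\le\sum_{v\preceq u}\frac{D(v)}{\lambda(v)^\theta}\le(k+1)Ke^{\theta L}=\frac M2 .$$
A replay of the corresponding pattern chooses $u$ with probability at least $1/k$. The first claim follows from Markov's inequality and Lemma 4.1.

For any $x\in\mathcal U$, summing over its complete nodes $u$ gives
$$\sum_u\omega(u)\,\mathbb P(u\text{ is reached},\ W\le M)=\frac1{|x|}\sum_u\mathbb P(W\le M\mid u\text{ is reached})=\rho(x).$$
Summing over $x$ proves the identity for the truncated mean.

The same computation shows that step 2 selects a node of $x$ with probability $\rho(x)/M$. Given this event, $\mathbb E\tau=\sum_{t=0}^{J-1}(1-\rho(x))^t$. Hence
$$\mathbb EZ=\sum_{x\in\mathcal U}\big(1-(1-\rho(x))^J\big),$$
which lies between $(1-\eta)^2N$ and $N$. The bound on $\mathbb EZ^2$ follows from $0\le Z\le MJ$. ∎

### 4.3. Estimation within a fixed error

*Proof of the upper bounds in Theorem 2.1(a), (b), and (c) for fixed $\Delta$.* We may assume $\Delta\le1$. Set $\eta=\Delta/6$.

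Try the guesses $G_i=2^{-i}e^L$ for $i=0,1,\dots$, as long as $G_i\ge1$. For each guess, define $\theta_i$ by $G_i=e^{\theta_iL}$ and average
$$T=\lceil2^{15}(k+1)KJ/\eta^2\rceil$$
independent trials. Stop at the first guess whose average is at least $G_i/4$, and use that average as the estimate of $N$.

*Correctness.* Let $i^*$ be the index with $N\le G_{i^*}<2N$. By Markov's inequality, the probability of stopping at some $i\le i^*-7$ is at most $\sum_{t\ge7}4\cdot2^{-t}=1/16$.

For $i^*-6\le i\le i^*$ we have $G_i<2^7N$, so $\mathbb EZ^2\le2^8(k+1)KJN^2$. By Chebyshev's inequality, each of these averages lies in $[(1-3\eta)N,(1+\eta)N]$, except with probability $2^{-7}$. An average in this interval at $i^*$ is at least $N/2\geq G_{i^*}/4$, and so stops the procedure.

Thus, with probability at least $7/8$, the procedure stops by $i^*$ with an estimate in this interval. Adding $1$ if $\emptyset\in\mathcal V$ and taking the logarithm gives $H$ within $\pm\Delta$.

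We next bound the expected number of calls spent on guesses $i\le i^*$, uniformly in $\mathcal V$. Aborting after eight times this bound gives a worst-case bound, with success probability at least $3/4$.

*Cost for general $k$.* For $i\le i^*$ we have $N\le e^{\theta_iL}$. By Eqs. (7) and (11),
$$C(\theta_i)\le k^2n\,e^{\theta_i(1-\theta_i)L}\le k^2n\,\big((n+1)B\big)^{1/4}.$$
There are at most $n+1$ guesses, and $T$ and $J$ are polynomially bounded in $k/\eta$. This proves (a). It also proves the first upper bound in (c), since $\ln n=o(\ln B)$ when $k\to\infty$.

*Cost for fixed $k\ge3$.* Now $T$ and $J$ are constants, and $N=O(n^{k\theta_i})$ by Eq. (7). Term $\ell$ of the sum in Eq. (11) is $O(n^{\varphi_\ell(\theta_i)})$, where
$$\varphi_\ell(\theta)=1+\min(\ell,k\theta)-(\ell+1)\theta .$$
For $\ell\le k-2$, this function has slope at least $1$ before $\theta=\ell/k$ and slope at most $-1$ after it. Its maximum is $(\ell+1)(k-\ell)/k\le e_k$. Consecutive values $\theta_i$ differ by $\ln2/L=\Theta(1/\ln n)$. The sum over $i$ is therefore dominated by two geometric series, and is $O(n^{e_k})$.

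For $\ell=k-1$ we have $\varphi_\ell\le1$, so the sum over $i$ is $O(n\ln n)$. This is also $O(n^{e_k})$, because $e_k\ge4/3$.

*The cases $k\le2$.* Here $e_k=1$, and we use a direct method. Querying the $n$ nodes of length one finds all singleton patterns, which settles $k=1$. It also finds the union $S$ of all patterns in $\mathcal U$. For $k=2$ we have $N\ge|S|/2$. Testing $t$ uniform pairs from $S$ estimates the number of two-point patterns without bias, with variance at most $\binom{|S|}2N/t\le nN^2/t$. Hence $t=O(n/\Delta^2)$ suffices. ∎

### 4.4. Estimation within a fraction of the range

*Proof of the remaining upper bound in Theorem 2.1(c).* Fix $0<\gamma'<\gamma$. For $\theta\in[0,1]$, define the following test. Run $k^7$ searches, cutting each one off after $k^{10}ne^{(1/2-\gamma')^2L}$ calls. Accept if some search is cut off or has $W\ge e^{\theta L}/(16k)$.

Suppose first that $N\ge e^{\theta L}$. Choose a subfamily of $\mathcal U$ with $\lfloor e^{\theta L}\rfloor\ge e^{\theta L}/2$ members. Let $W'$ be the weight that a search with the same coins would find for this subfamily, so that $W'\le W$. Lemma 4.3, with $\eta=1/2$, gives
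$$\mathbb E\big[W'\mathbf 1\{W'\le M\}\big]\ge \frac{e^{\theta L}}{8k},\qquad M\le8k^5e^{\theta L}.$$
Hence $W'\ge e^{\theta L}/(16k)$ with probability at least $1/(128k^6)$, and the test accepts with probability $1-o(1)$.

Suppose next that $N\le e^{(\theta-2\gamma')L}$. Since $(\theta-2\gamma')(1-\theta)\le(1/2-\gamma')^2$, Lemma 4.2 shows that each search is cut off with probability at most $k^{-8}$. Since $\mathbb EW=N$, its weight reaches the threshold with probability at most $16ke^{-2\gamma'L}$. As $L\ge k\ln2$, the test accepts with probability $o(1)$.

Run the test on a fixed grid in $[0,1]$ that contains $0$ and has spacing $\varepsilon<\gamma-\gamma'$. With probability $1-o(1)$, the largest accepted value $\hat\theta$ satisfies
$$\ln N-\varepsilon L\le\hat\theta L\le\ln N+2\gamma'L .$$
Then $(\hat\theta-\gamma')L$ is within $(\gamma'+\varepsilon)L+\ln2$ of $H$, which is at most $\gamma\ln B$ for large $n$. The cost is $B^{(1/2-\gamma')^2+o(1)}$. Letting $\gamma'\uparrow\gamma$ completes the proof. ∎

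## 5. Comparison with the Local Rademacher Complexity

To change the entropy, the hidden patterns in Eq. (3) must outnumber the inner layer, which requires a large set $A$. To change the Local Rademacher Complexity, it is enough that $A$ usually receives $k$ positive signs. A much smaller set does this, and it is much harder to find.

*Proof of Theorem 2.2, lower bounds.* Use Eq. (3) with $s=1$. On $\mathcal V^0$ we have $R\le j$. On $\mathcal V^A$ the empty pattern makes the maximum in Eq. (1) nonnegative, so
$$R\ge k\,\mathbb P\big(\mathrm{Bin}(m,1/2)\ge k\big).$$

For (a), take $j=k-1$ and a constant $m$ for which the right-hand side exceeds $k-1+2\Delta$. Eq. (4) gives $Q_R(\Delta)=\Omega(n^k)$.

For (b), take $m=3k$, so that the right-hand side is $(1-o(1))k$. Fix a small $\varepsilon>0$ and take $j=\lfloor(1-2\gamma-\varepsilon)k\rfloor$. Eq. (4) gives $Q_R(\gamma k)\ge B^{1-2\gamma-\varepsilon-o(1)}$, and $\varepsilon$ is arbitrary. ∎

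*Proof of Theorem 2.2, upper bounds.* For (a), determine $\mathcal V_k$ with $B=O(n^k)$ calls.

For (b), fix $0<\varepsilon<2\gamma$ and put $t=\lceil(1-2\gamma+\varepsilon)k\rceil$. First obtain a smallest pattern $x_0$ with one call. Given signs $\sigma$, make one forcing call for every set $P$ with $|P|\le t$, taking $P'=\{i\notin P:\sigma_i=-1\}$. Let $v(\sigma)$ be the largest value of $\sigma(x)$ among $x_0$ and the returned patterns that belong to $\mathcal V_k$.

Let $x^*$ maximize $\sigma(x)$ over $\mathcal V_k$. There are two cases.

- If $x^*$ has at most $t$ points of negative sign, choose $P\subseteq x^*$ containing all of them, with $|P|=\min(t,|x^*|)$. The pattern $x$ returned for $P$ satisfies $|x|\le|x^*|$, and all points of $x\setminus P$ are positive. Hence $v(\sigma)\ge\sigma(P)\ge\sigma(x^*)-(k-t)$.
- Otherwise $\sigma(x^*)\le k-t$, while $v(\sigma)\ge-|\sigma(x_0)|$.

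In both cases $\sigma(x^*)\le v(\sigma)+k-t+|\sigma(x_0)|$. Taking expectations gives
$$\mathbb Ev\le R\le\mathbb Ev+k-t+\sqrt k .$$

Since $|v|\le k$, the average $\bar v$ over $O(\varepsilon^{-2})$ draws of $\sigma$ is within $\varepsilon k/4$ of $\mathbb Ev$ with probability at least $2/3$. The estimate $\bar v+(k-t)/2$ then has error at most
$$(k-t)/2+\sqrt k+\varepsilon k/4\le\gamma k$$
for large $k$. The number of calls is $O\big(\varepsilon^{-2}\sum_{i\le t}\binom ni\big)=B^{1-2\gamma+\varepsilon+o(1)}$, and $\varepsilon$ is arbitrary. ∎

Theorem 2.2(b) applies to every procedure, including one that estimates the entropy and converts it into a range for the Rademacher Complexity. Since $1-2\gamma>1/4$ whenever $\gamma<3/8$, we obtain the following consequence.

**Corollary 5.1.** Let $k\to\infty$ and $k=o(n)$. A budget of $B^{1/4+o(1)}$ calls suffices to estimate $H$ within any fixed error. Every procedure with such a budget has worst-case error at least $(3/8-o(1))k$ in estimating $R$.

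For comparison, the constant estimate $k/2$ has error at most $k/2$ and needs no calls.

## 6. Conclusions

With weighted ERM as the only access to the class, the Local VC-Entropy has the computational advantage that Oneto et al. (2016) proposed, and the advantage has a precise limit. For growing $k=o(n)$, its worst-case cost is $B^{1/4+o(1)}$, while accurate estimation of the Local Rademacher Complexity remains essentially exhaustive. The lower bounds come from the classifiers that localization discards: they leave the measure but still compete during training.

Two questions remain open. When $k/n$ tends to a positive constant, we only know that the exponent of $B$ lies between $\beta(r_0)$ and $1/4$. Also, Proposition 3.2 uses samples with repeated points, and we have not determined the cost on typical samples from a non-atomic distribution. Finally, all our lower bounds concern oracle access, and do not exclude faster methods that exploit the description of a particular class.

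## References

Anguita, D., Ghio, A., Oneto, L., & Ridella, S. (2014). A deep connection between the Vapnik–Chervonenkis entropy and the Rademacher complexity. *IEEE Transactions on Neural Networks and Learning Systems*, 25, 2202–2211.

Bartlett, P. L., Boucheron, S., & Lugosi, G. (2002). Model selection and error estimation. *Machine Learning*, 48, 85–113.

Bartlett, P. L., Bousquet, O., & Mendelson, S. (2005). Local Rademacher complexities. *The Annals of Statistics*, 33, 1497–1537.

Barvinok, A., & Samorodnitsky, A. (2007). Random weighting, asymptotic counting, and inverse isoperimetry. *Israel Journal of Mathematics*, 158, 159–191.

Chung, F. R. K., Graham, R. L., Frankl, P., & Shearer, J. B. (1986). Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A*, 43, 23–37.

Dell, H., Lapinskas, J., & Meeks, K. (2022). Nearly optimal independence oracle algorithms for edge estimation in hypergraphs. arXiv:2211.03874.

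Karp, R. M., Luby, M., & Madras, N. (1989). Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10, 429–448.

Knuth, D. E. (1975). Estimating the efficiency of backtrack programs. *Mathematics of Computation*, 29, 121–136.

Oneto, L., Anguita, D., & Ridella, S. (2016). A local Vapnik–Chervonenkis complexity. *Neural Networks*, 82, 62–75.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, 82, 323–339.

Thurley, M. (2012). An approximation algorithm for #k-SAT. In *Symposium on Theoretical Aspects of Computer Science*.

Wu, C. (2026). The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757.
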